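# Superlinear convergence from a fixed penalty in the semismooth Newton augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Sun and Toh proved that their semismooth Newton augmented Lagrangian method, SSNAL, converges linearly under an error bound, and superlinearly if the penalty parameter tends to infinity. We show that any fixed penalty suffices for R-superlinear convergence, provided that the output is a computable affine combination of past iterates. The iteration itself is unchanged. The reason is that the primal and dual iterates have an asymptotic expansion in exponential polynomials, valid down to the level of the inner tolerance. We prove this for smooth losses and for a class of regularizers containing all convex piecewise linear-quadratic functions and the group Lasso norm. Neither uniqueness nor strict complementarity is assumed. For analytic data the rate is explicit, and accuracy $\epsilon$ costs $o(\log(1/\epsilon))$ Newton steps in total.

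## 1. Introduction

This paper concerns the speed of the method SSNAL of Li, Sun and Toh [13] for the convex problem

$$(\mathbf P)\qquad \min\ \{f(x):=h(Ax)-\langle c,x\rangle+p(x)\mid x\in\mathbb R^n\}$$

and its dual

$$(\mathbf D)\qquad \min\ \{h^*(y)+p^*(z)\mid A^*y+z=c\}.$$

Here $A$ is linear, $h$ is a smooth loss, and $p$ is closed, proper and convex. Examples are least squares and logistic regression with an $\ell_1$, elastic net or group Lasso regularizer.

The main theorem of [13] (Theorem 3 in the arXiv version) assumes an error bound for $\partial f$ with modulus $a_f$. For penalties $\sigma_k\uparrow\sigma_\infty$, it shows that the distance to the primal solution set contracts with asymptotic factor at most

$$\frac{a_f}{\sqrt{a_f^2+\sigma_\infty^2}}.\tag{1}$$

A dual estimate follows if the KKT operator is also metrically subregular. Superlinear convergence thus requires $\sigma_\infty=\infty$, as it does in the underlying theory [15, 17] and in the related results [5, 24]. In that regime there is in general no uniform bound on the condition numbers of the Newton systems.

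Earlier ways around this restriction fall into two groups. The first changes the iteration. Second order multiplier updates converge superlinearly with a fixed penalty under constraint nondegeneracy and a strong second order condition [4]. Deng's Newton method for the proximal point equation [7] works with bounded parameters, under a rank condition that forces a unique solution. Other algorithms converge superlinearly, sometimes quadratically, at degenerate solutions [3, 6, 12]. None of these results describes the iterates of SSNAL.

The second group keeps the iteration and extrapolates its output [1, 21, 23]. For sparse regression, Massias et al. [16] justify this through an asymptotically linear recurrence that holds after sign identification, assuming strict complementarity. Without strict complementarity, identification and linear convergence results are available [8]. However, the linearized iteration is then only piecewise linear, and such systems can switch between their pieces forever [22].

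Our result belongs to the second group and needs no nondegeneracy. Fix any penalty $\sigma>0$, and let the inner tolerances $\varepsilon_k$ satisfy $\theta:=\limsup\varepsilon_k^{1/k}<1$. Under Assumption 1 below we prove the following.

- The primal and dual errors are exponential polynomials up to $O(t^k)$, for every $t>\theta$. Unless they already decay with R-factor $\theta$, they have a common exact Q-factor, which is at most $a_f/(a_f+\sigma)$. This bound is sharp and is smaller than (1).
- An affine combination of past iterates converges with R-factor at most $\theta$, **whatever the values of $a_f$ and $\sigma$**. The convergence is R-superlinear when $\theta=0$.
- For analytic data, accuracy $\epsilon$ takes $O\big((\log\frac1\epsilon)^{r/(r+1)}\log\log\frac1\epsilon\big)$ semismooth Newton steps in total, where $r\le n$.

We ask for more structure in $h$ and $p$ than [13] does, but all the examples above qualify. The main new tool is Theorem 1, which treats piecewise linear gradient recursions with forcing. Forcing terms are created by every nonquadratic loss and by the group norm, and they may resonate with the linear modes. To our knowledge, no expansion to all orders was previously available at degenerate solutions of these problems.

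Section 2 proves this tool and introduces the class of regularizers. Section 3 establishes the rates and counts the Newton steps. Section 4 gives an example, and Section 5 records the limits of the analysis.

## 2. Preliminaries

For a sequence $u=\{u^k\}$ put $\rho(u)=\limsup\|u^k\|^{1/k}$. We call $u$ *flat* if $\rho(u)=0$, that is, if it tends to zero R-superlinearly. Relations between sequences need only hold for large $k$. The letter $C$ denotes constants independent of $k$, and $G^\dagger$ is the pseudoinverse of $G$.

**Definition 1 (Exponential polynomials).** An *exponential polynomial* is a finite, possibly empty, sum $e^k=\sum_j\nu_j^kP_j(k)$ with distinct *bases* $\nu_j>0$ and nonzero vector polynomials $P_j$. We write $u\in\mathcal E(t)$ if $\rho(u-e)\le t$ for some such $e$.

Exponential polynomials are closed under sums, shifts and componentwise products. If $e\neq0$, then $\rho(e)$ is its largest base. A scalar exponential polynomial has eventually constant sign.

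**Definition 2 (The class $\mathcal S$).** The *chambers* of finitely many nonzero linear forms $\ell_i$ on $\mathbb R^n$ are the closures of the components of $\{u\mid \ell_i(u)\ne0\ \forall i\}$. A map $T:\mathbb R^n\to\mathbb R^n$ is in $\mathcal S$ if, for some such forms, it agrees on each chamber with a symmetric positive semidefinite matrix. These matrices are the *pieces* of $T$. The *sign vector* of $u$ is $(\operatorname{sign}\ell_i(u))_i$.

Every $T\in\mathcal S$ is positively homogeneous, Lipschitz continuous and monotone. It is the gradient of the convex function $\frac12\langle u,Tu\rangle$.

**Lemma 1.** *Let $T\in\mathcal S$ and let $s$ be the sign vector of a point $u_0$. There are a piece $B$ of $T$ and a map $\tilde T\in\mathcal S$, whose pieces are pieces of $T$, such that*

$$T(u+d)=Bu+\tilde Td$$

*whenever $u$ has sign vector $s$ and $|\ell_i(d)|\le|\ell_i(u)|$ for all $i$ with $s_i\ne0$.*

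*Proof.* Let $\tilde T$ be the directional derivative $T'(u_0;\cdot)$. Each chamber $\tilde\Gamma$ of the forms with $s_i=0$ determines a chamber $\Gamma=\{v\in\tilde\Gamma\mid s_i\ell_i(v)\ge0\ \forall i\}$ of the whole family. On $\tilde\Gamma$, the map $\tilde T$ agrees with the piece $B_\Gamma$. All these $\Gamma$ contain $u$, so $B_\Gamma u=Tu$, and we take any one of the $B_\Gamma$ as $B$. If $d\in\tilde\Gamma$ satisfies the stated inequalities, then $u+d\in\Gamma$, which gives the formula. ∎

The next argument uses the finiteness of the set of critical values of a piecewise quadratic function, in the spirit of Luo and Tseng [14]. Given $T\in\mathcal S$ and $g\in\mathbb R^n$, put

$$E(v)=\tfrac12\langle v,v-Tv\rangle-\langle g,v\rangle,\qquad r(v)=\nabla E(v)=v-Tv-g.$$

The function $E$ need not be convex. Let $v$ lie in a chamber with piece $B$, and put $G=I-B$. If $g\notin\operatorname{Ran}G$, then $\|r(v)\|\ge\operatorname{dist}(g,\operatorname{Ran}G)>0$. Otherwise we call the piece *consistent*. In that case $r=r(v)\in\operatorname{Ran}G$, and

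$$G^\dagger Gv=G^\dagger(g+r),\qquad E(v)=-\tfrac12\langle g,G^\dagger g\rangle+\tfrac12\langle r,G^\dagger r\rangle.\tag{2}$$

Let $\Sigma$ be the finite set of the numbers $-\frac12\langle g,G^\dagger g\rangle$ over the consistent pieces.

For a sequence satisfying $v^{k+1}=Tv^k+g+\delta^k$, write $E_k=E(v^k)$, $r^k=r(v^k)$ and $d^k=v^{k+1}-v^k=\delta^k-r^k$. Since $E-\frac12\|\cdot\|^2$ is concave,

$$E_{k+1}-E_k\le\langle r^k,d^k\rangle+\tfrac12\|d^k\|^2=\tfrac12\|\delta^k\|^2-\tfrac12\|r^k\|^2=\langle\delta^k,d^k\rangle-\tfrac12\|d^k\|^2.\tag{3}$$

**Lemma 2.** *Suppose that $\rho(v)\le1$ and that $|E_k-E^*|\le C\|r^k\|^2$ for some number $E^*$. By (2), the second condition is automatic when $g=0$.*

*(a) If $\rho(\delta)<1$, then $\rho(r)<1$.*

*(b) If $\delta^k=O(\omega_k)$, where $\omega_k>0$ and $\omega_{k+1}/\omega_k\to1$, then $r^k=O(\omega_k)$.*

*Proof.* Put $e_k=E_k-E^*$. By (3) there is $\kappa\in(0,1)$ such that

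$$e_{k+1}\le(1\pm\kappa)e_k+\tfrac12\|\delta^k\|^2$$

for both choices of sign. Iterating forward with the minus sign bounds $e_k$ from above. Iterating backward from infinity with the plus sign bounds $e_k$ from below, since $\rho(e)\le1$. With $\beta=1/(1+\kappa)$, the two bounds give

$$|e_k|\le C\Big(\beta^k+\sum_j\beta^{|k-j|}\|\delta^j\|^2\Big).$$

By (3), $\|r^k\|^2$ obeys a bound of the same form. This proves (a). Part (b) follows from $\beta^k=O(\omega_k^2)$ and $\omega_j^2\le C\beta^{-|k-j|/2}\omega_k^2$. ∎

The following lemma deals with resonance.

**Lemma 3.** *Let $T\in\mathcal S$ and let $P$ be a vector polynomial. Suppose that*

$$u^{k+1}=Tu^k+P(k)+\eta^k,\qquad\rho(u)\le1,\qquad\rho(\eta)<1.$$

*Then there is a vector polynomial $Q$ with $\rho(\{u^k-Q(k)\})<1$. If $P=0$, then $Q$ is constant.*

*Proof.* Apply Lemma 2 with $g=0$. If $P=0$, the differences $u^{k+1}-u^k$ decay geometrically, and we are done. Otherwise they are $O(k^{\deg P})$. Hence $u^k=o(k^{m+1})$ for some integer $m\ge0$. We argue by induction on $m$, for all $T$ and $P$ at once.

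The recursion gives $\deg P\le m$. Let $\pi_k=k(k+1)\cdots(k+m-1)$, with $\pi_k=1$ if $m=0$, and put $v^k=u^k/\pi_k=o(k)$. Write $P(k)/\pi_k=g+g_1/k+O(k^{-2})$. Since $\pi_{k+1}/\pi_k=1+m/k$,

$$v^{k+1}=Tv^k+g+\delta^k,\tag{4}$$

where $\delta^k=\eta^k$ if $m=0$, and

$$\delta^k=(g_1-mv^{k+1})/k+O(k^{-2})\qquad\text{if }m\ge1.\tag{5}$$

In both cases $\delta^k\to0$. We use the notation preceding Lemma 2 for (4).

**Step 1: the energy converges.** Lemma 2(b), with $0$ in place of $g$ and $g+\delta^k$ in place of $\delta^k$, shows that $v^k-Tv^k$ is bounded. Thus $E_k=o(k)$.

By (2), $\|r(v)\|$ is bounded away from zero when $E(v)$ is bounded away from $\Sigma$. So (3) has two consequences for large $k$. First, $E_{k+1}\le E_k+o(1)$. Second, $E_k$ decreases by a fixed amount whenever it is at least a fixed distance from $\Sigma$.

It follows that $E_k$ crosses each level outside $\Sigma$ upward only finitely often, so it has a limit $E^*\in[-\infty,\infty]$. If $E^*\notin\Sigma$, then $E_k$ eventually decreases by a fixed amount at every step, contrary to $E_k=o(k)$. Thus $E^*\in\Sigma$, and (3) gives $r^k\to0$.

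For large $k$, every piece at $v^k$ is therefore consistent, and its constant term in (2) equals $E^*$. So Lemma 2 applies to (4). If $m=0$, part (a) gives $\rho(d)<1$, which settles this case. Assume from now on that $m\ge1$.

**Step 2: $v^k$ is bounded.** Let $\omega_k=(1+\|v^k\|)/k$. Then $\omega_k\to0$, and $\omega_{k+1}/\omega_k\to1$ because $d^k\to0$. By (5) and Lemma 2(b), $\delta^k$, $r^k$ and $d^k$ are $O(\omega_k)$. By (2), $\langle v^k,r^k\rangle=\langle G^\dagger(g+r^k),r^k\rangle=O(\omega_k)$. Consequently

$$\|v^{k+1}\|^2-\|v^k\|^2=2\langle v^k,\delta^k-r^k\rangle+\|d^k\|^2\le\frac{-2m\|v^k\|^2+C(1+\|v^k\|)}{k}.$$

The right side is negative when $\|v^k\|$ is large, and the steps $d^k$ are bounded. So $v^k$ is bounded. It follows that $r^k,d^k=O(1/k)$ and $e_k:=E_k-E^*=O(k^{-2})$.

**Step 3: $v^k$ converges.** Put $W(v)=\frac m2\|v\|^2-\langle g_1,v\rangle$, so that $\delta^k=-\nabla W(v^k)/k+O(k^{-2})$. The last form of (3) gives

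$$\tfrac k2\|d^k\|^2\le k(e_k-e_{k+1})+W(v^k)-W(v^{k+1})+O(k^{-2}).$$

Summation by parts yields $\sum k\|d^k\|^2<\infty$.

Let $G$ correspond to a piece at $v^k$, and let $\Pi$ be the orthogonal projector onto $\ker G$. Since $\Pi r^k=0$, we have $\Pi d^k=\Pi\delta^k$. Together with (2), this gives

$$\Pi v^k=\Pi(g_1-kd^k)/m+O(1/k),\qquad(I-\Pi)v^k=G^\dagger g+O(1/k).$$

Let $Z$ be the finite set of all the points $G^\dagger g+\Pi g_1/m$. Then $\operatorname{dist}(v^k,Z)\le k\|d^k\|+O(1/k)$, and so

$$\sum_k k^{-1}\operatorname{dist}(v^k,Z)^2<\infty.$$

Suppose that $\operatorname{dist}(v^k,Z)\ge\epsilon$ for some large $k$. Since $d^j=O(1/j)$, the distance stays above $\epsilon/2$ for $k\le j\le(1+\epsilon/C)k$. These indices contribute a fixed positive amount to the series, which is impossible for arbitrarily large $k$. Hence $\operatorname{dist}(v^k,Z)\to0$. As $Z$ is finite and $d^k\to0$, the sequence $v^k$ has a limit $\bar v$.

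**Step 4: the induction.** We now have $\tilde u^k:=u^k-\pi_k\bar v=o(k^m)$. Lemma 1, with the sign vector of $\bar v$, gives

$$\tilde u^{k+1}=\tilde T\tilde u^k+\big[P(k)+\pi_kB\bar v-\pi_{k+1}\bar v\big]+\eta^k.$$

The bracket is a polynomial in $k$, so the induction hypothesis applies to $\tilde u$. ∎

**Theorem 1.** *Let $T\in\mathcal S$, $t\ge0$ and $w^{k+1}=Tw^k+g^k$, with $\rho(w)<\infty$. If $g\in\mathcal E(t)$, then $w\in\mathcal E(t)$.*

*Proof.* Choose an exponential polynomial $e$ with $\rho(g-e)\le t$. Let $\Lambda$ be the finite set consisting of the bases of $e$ and the eigenvalues of the pieces of $T$. Put $\nu=\rho(w)$. If $\nu\le t$, there is nothing to prove.

Suppose that $\nu>t$. The recursion gives $\rho(e)\le\nu$, so $e$ has no base above $\nu$. Let $\nu^{k+1}P(k)$ be its term with base $\nu$, where possibly $P=0$. Lemma 3 applies to $u^k=\nu^{-k}w^k$ and the map $\nu^{-1}T$. It gives

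$$w^k=\nu^kQ(k)+\tilde w^k,\qquad\rho(\tilde w)<\nu,$$

and necessarily $Q\ne0$. If $P\ne0$, then $\nu$ is a base of $e$. If $P=0$, then $Q$ is constant and $TQ=\nu Q$. In both cases $\nu\in\Lambda$.

Each polynomial $\ell_i(Q(k))$ either vanishes identically or is eventually of one sign and bounded away from zero. Since $\tilde w^k=o(\nu^k)$, Lemma 1 gives

$$\tilde w^{k+1}=\tilde T\tilde w^k+g^k+\nu^k\big(BQ(k)-\nu Q(k+1)\big).$$

This is a recursion of the same kind, and its bases and eigenvalues still lie in $\Lambda$. We repeat the argument. The values of $\nu$ decrease strictly within $\Lambda$, so after finitely many rounds the remainder has $\rho\le t$. ∎

We next describe the regularizers. The definition is a variant, for subdifferential graphs, of cone reducibility [2]. We abbreviate "piecewise linear-quadratic" to PLQ.

**Definition 3 (Reducibility).** A closed proper convex function $p$ is *reducible* at $(\bar x,\bar z)\in\operatorname{gph}\partial p$ if there are

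- a proper convex PLQ function $q$, positively homogeneous of degree two, and
- a $C^\infty$ map $\Phi$ near $0\in\mathbb R^{2n}$ with $\Phi(0)=0$ and $\Phi'(0)=I$,

such that $\Phi(x-\bar x,z-\bar z)\in\operatorname{gph}\partial q$ for all $(x,z)\in\operatorname{gph}\partial p$ near $(\bar x,\bar z)$. It is *analytically reducible* if $\Phi$ can be chosen real analytic.

For such a $q$, the map $\operatorname{Prox}_{\sigma q}$ is piecewise affine [19, Proposition 12.30], positively homogeneous, and the gradient of a convex function. It therefore belongs to $\mathcal S$.

**Proposition 1.** *(a) Reducibility is preserved by separable sums, and by adding a convex function $\varphi$ that is $C^\infty$ near $\bar x$. The same holds for analytic reducibility if $\varphi$ is analytic.*

*(b) Convex PLQ functions, and the group Lasso norm $\sum_J\lambda_J\|x_J\|$ with disjoint groups, are analytically reducible at every point of their subdifferential graphs.*

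*Proof.* (a) For separable sums, work blockwise. For $p+\varphi$, let $H=\nabla^2\varphi(\bar x)$ and replace $q$ by $q+\frac12\langle\cdot,H\cdot\rangle$. Precede $\Phi$ by $(\xi,v)\mapsto(\xi,v-\nabla\varphi(\bar x+\xi)+\nabla\varphi(\bar x))$, and follow it by $(a,b)\mapsto(a,b+Ha)$.

(b) If $p$ is PLQ, then $\operatorname{gph}\partial p$ is a finite union of polyhedra, so it coincides locally with its translated tangent cone. That cone is $\operatorname{gph}\partial q$ for the PLQ function $q=\frac12d^2p(\bar x|\bar z)$ [19, Proposition 13.9 and Theorem 13.40]. Thus $\Phi=I$ works. If $p$ is polyhedral, $q$ is the indicator of a polyhedral cone.

For the group norm it suffices to treat $p=\lambda\|\cdot\|$ with $\lambda>0$. Near $\bar x\ne0$ it is analytic, so (a) applies. If $\bar x=0$ and $\|\bar z\|<\lambda$, take $\Phi=I$ and let $q$ be the indicator of $\{0\}$.

In the remaining case, rotate so that $\bar z=(\lambda,0)$, and write $x=(x_1,x')$, $z=(z_1,z')$. Nearby points of the graph satisfy $x=tz$, $t\ge0$, $\|z\|\le\lambda$ and $t(\lambda-\|z\|)=0$. So we may take for $q$ the indicator of $\mathbb R_+\times\{0\}$, and

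$$\Phi(x,z-\bar z)=\big((x_1,\ x'-x_1z'/z_1),\ (\|z\|-\lambda,\ z')\big).\qquad∎$$

## 3. An augmented Lagrangian method with a fixed penalty

Let $\Omega$ be the solution set of (**P**). The following assumption is in force throughout this section.

**Assumption 1.**

(a) The loss $h$ is $C^\infty$, and $0\prec\nabla^2h\preceq\alpha_h^{-1}I$ everywhere for some $\alpha_h>0$.

(b) The set $\Omega$ is nonempty. For each $\bar x\in\Omega$, we have $\operatorname{dist}(x,\Omega)\le a_f\|v\|$ for all $(x,v)\in\operatorname{gph}\partial f$ near $(\bar x,0)$.

(c) For each $\bar x\in\Omega$, the function $p$ is reducible at $(\bar x,\,c-A^*\nabla h(A\bar x))$.

Condition (b) follows from the error bound assumed in [13]. For least squares and logistic regression, it holds with the $\ell_1$ and group Lasso norms by [25], and with the elastic net by strong convexity. By Proposition 1, these models satisfy Assumption 1 for every design matrix $A$.

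### 3.1 The asymptotic expansion of the iterates

Fix $\sigma>0$ and put $u_k(y)=x^k-\sigma(A^*y-c)$. Minimizing the augmented Lagrangian of (**D**) over $z$ leaves an $\alpha_h$-strongly convex function $\psi_k$. On $\operatorname{int}\operatorname{dom}h^*$ its gradient is [13, Section 3.2]

$$\nabla\psi_k(y)=\nabla h^*(y)-A\operatorname{Prox}_{\sigma p}(u_k(y)).$$

> **Algorithm SSNAL with a fixed penalty** [13]. Choose $(x^0,y^0,z^0)$ with $y^0\in\operatorname{int}\operatorname{dom}h^*$. For $k=0,1,\dots$:
>
> **Step 1.** Find $y^{k+1}$ such that
> $$\|\nabla\psi_k(y^{k+1})\|\le\varepsilon_k.\tag{6}$$
> **Step 2.** Set $x^{k+1}=\operatorname{Prox}_{\sigma p}(u_k(y^{k+1}))$ and $z^{k+1}=(u_k(y^{k+1})-x^{k+1})/\sigma$.

Up to scaling, (6) is criterion (A′) of [13], and it is the only criterion we use. We assume throughout that

$$\theta:=\limsup\varepsilon_k^{1/k}<1.$$

Our results concern the tail of the sequence, so they also cover penalties that are changed finitely often. Write $X^k=(x^k,y^k,z^k)$. We start from the classical linear convergence argument [15, 17].

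**Proposition 2.** *The sequence $X^k$ converges to a point $X^*=(x^*,y^*,z^*)$, where $x^*\in\Omega$ and $(y^*,z^*)$ solves (**D**). Moreover, $\rho(X-X^*)<1$.*

*Proof.* Step 2 gives $z^k\in\partial p(x^k)$, so $v^k:=A^*\nabla h(Ax^k)-c+z^k\in\partial f(x^k)$. By (6) and the Lipschitz continuity of $\nabla h$,

$$\|y^{k+1}-\nabla h(Ax^{k+1})\|\le\varepsilon_k/\alpha_h.\tag{7}$$

Therefore

$$x^{k+1}+\sigma v^{k+1}=x^k+\eta^k,\qquad\eta^k=O(\varepsilon_k).\tag{8}$$

This is a proximal point iteration with summable errors, so $x^k$ converges to some $x^*\in\Omega$ [17, Theorem 1]. In particular $v^k\to0$.

Let $D_k=\operatorname{dist}(x^k,\Omega)$. Monotonicity of $\partial f$ gives

$$D_{k+1}^2+\sigma^2\|v^{k+1}\|^2\le(D_k+\|\eta^k\|)^2.$$

Together with Assumption 1(b), this shows that $\rho(D)<1$. It also gives $\|x^{k+1}-x^k\|\le D_k+2\|\eta^k\|$. Hence $\rho(x-x^*)<1$ and $\rho(v)<1$. The remaining claims follow from (7) and the definition of $v^k$, with $y^*=\nabla h(Ax^*)$ and $z^*=c-A^*y^*$. ∎

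By Proposition 1(a), $f$ is reducible at $(x^*,0)$, say with data $q$ and $\Phi$. For large $k$ define

$$(a^k,b^k)=\Phi(x^k-x^*,v^k),\qquad w^k=a^k+\sigma b^k,\qquad T=\operatorname{Prox}_{\sigma q}\in\mathcal S.$$

Then $a^k=Tw^k$ and $b^k=(w^k-Tw^k)/\sigma$. The map $\Phi^{-1}$ is the identity up to second order terms. So (8) and (7) take the form

$$w^{k+1}=Tw^k+R(w^k,Tw^k,w^{k+1},Tw^{k+1})+\eta^k,\tag{9}$$

$$X^k-X^*=\Xi(w^k,Tw^k)+O(\varepsilon_{k-1}).\tag{10}$$

Here $R$ and $\Xi$ are $C^\infty$ near the origin, with $R(0)=0$, $R'(0)=0$ and $\Xi(0)=0$. They are analytic if $h$ and $\Phi$ are.

For smooth dynamical systems, expanding a decaying solution term by term is classical; see, for example, [10]. Theorem 1 allows us to do the same for (9).

**Theorem 2.** *(a) For every $t\in(\theta,1)$ there are finitely many numbers $\nu_j\in(0,1)$ and vector polynomials $P_j$ such that*

$$X^k=X^*+\sum_j\nu_j^kP_j(k)+O(t^k).\tag{11}$$

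*(b) Either $\rho(X-X^*)\le\theta$, or there is $\nu>\theta$ such that*

$$\lim_{k\to\infty}\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|}=\lim_{k\to\infty}\frac{\|(y^{k+1},z^{k+1})-(y^*,z^*)\|}{\|(y^k,z^k)-(y^*,z^*)\|}=\nu\le\frac{a_f}{a_f+\sigma}.$$

*In the second case, $\operatorname{dist}(x^k,\Omega)/\|x^k-x^*\|\to1$.*

*Proof.* (a) Choose $\beta\in(\theta,1)$ with $\rho(w)\le\beta$, so that $w\in\mathcal E(\beta)$. Suppose that $\rho(w-e)\le s$ for some $s\in(0,\beta]$ and some exponential polynomial $e$. Then $\rho(e)\le\beta$. The sign vector of $e^k$ is eventually constant, so $Te^k=Be^k$ for a fixed piece $B$.

Since $R'(0)=0$, replacing $w$ by $e$ in the $R$-term of (9) changes that term by a sequence with $\rho\le\beta s$. The same bound holds for the further change made by replacing $R$ with a Taylor polynomial of high enough degree. The result is an exponential polynomial.

Hence the forcing in (9) lies in $\mathcal E(\max\{\theta,\beta s\})$. By Theorem 1, so does $w$. Repeating this, we obtain $w\in\mathcal E(s)$ for every $s>\theta$. Taylor expansion in (10) now gives (11). The bases are below one by Proposition 2.

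(b) Put $\nu=\rho(x-x^*)$. If $\nu\le\theta$, then (7) and (8) give $\rho(X-X^*)\le\theta$.

Let $\nu>\theta$. By (8), $\rho(v)\le\nu$, and so $\rho(w)=\nu$. The forcing in (9) has $\rho\le\max\{\theta,\nu^2\}<\nu$. Lemma 3 with $P=0$ shows that $\nu^{-k}w^k$ tends to a vector $\bar w\ne0$ with $T\bar w=\nu\bar w$. Put $d=\nu\bar w$ and $\omega=(\nu^{-1}-1)/\sigma>0$. Then

$$\nu^{-k}(x^k-x^*)\to d,\qquad\nu^{-k}v^k\to\omega d.$$

It follows that $\nu^{-k}(y^k-y^*,z^k-z^*)$ has a limit $(d_y,d_z)$ with $A^*d_y+d_z=\omega d\ne0$. This proves that both quotients tend to $\nu$.

For $x\in\Omega$ we have $\langle v^k,x^k-x\rangle\ge0$, which gives $\langle d,x^*-x\rangle\ge0$ in the limit. Hence $\operatorname{dist}(x^k,\Omega)\ge\langle d,x^k-x^*\rangle/\|d\|$, and the last assertion follows. Assumption 1(b) now gives $1\le a_f\omega$, that is, $\nu\le a_f/(a_f+\sigma)$. ∎

### 3.2 Superlinear convergence of the extrapolated output

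The terms in (11) can be cancelled without knowing their bases. Choose integers $m_k\to\infty$ with $1\le m_k\le k/4$ for $k\ge4$.

> **Output rule.** With $m=m_k$, let $\gamma\in\mathbb R^{m+1}$ be any solution of
> $$\min\Big\{\sum_{i=0}^{m-1}\Big\|\sum_{j=0}^m\gamma_j(X^{k-i-j}-X^{k-i-j-1})\Big\|^2\ \Big|\ \sum_j\gamma_j=1,\ \|\gamma\|_1\le k\Big\}.\tag{12}$$
> Report $\widehat X^k=\sum_{j=0}^m\gamma_jX^{k-j}$.

This is reduced rank extrapolation [23] applied to stacked iterates, with bounded coefficients as in [1]. It is a convex quadratic program in $m+1$ coefficients and needs no multiplication by $A$. Its output is never fed back into SSNAL.

**Lemma 4.** *Suppose that some $\chi$ feasible for (12) satisfies*

$$\Big\|\sum_j\chi_j(X^{l-j}-X^*)\Big\|\le\epsilon\qquad\text{for }k-m\le l\le k.$$

*Then $\|\widehat X^k-X^*\|\le k^2\epsilon$.*

*Proof.* The objective of (12) is at most $4m\epsilon^2$ at $\chi$, and hence also at $\gamma$. Put $U^l=\sum_j\gamma_jX^{l-j}$. By the Cauchy–Schwarz inequality, $\|U^k-U^{k-i}\|\le2m\epsilon$ for $0\le i\le m$. Moreover,

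$$U^k-X^*=\sum_i\chi_i(U^k-U^{k-i})+\sum_j\gamma_j\sum_i\chi_i(X^{k-j-i}-X^*).$$

The right side has norm at most $(2m+1)k\epsilon\le k^2\epsilon$. ∎

**Theorem 3.** *For every fixed $\sigma>0$ and every $t\in(\theta,1)$,*

$$\|\widehat X^k-X^*\|=O(k^2t^{k-m_k}).$$

*In particular, $\rho(\widehat X-X^*)\le\theta$ if $m_k=o(k)$. If $\theta=0$, the primal and dual outputs converge R-superlinearly for every admissible choice of $m_k$.*

*Proof.* Take the expansion (11), and let $\chi_0,\chi_1,\dots$ be the coefficients of the polynomial

$$s\longmapsto\prod_j\Big(\frac{1-\nu_js}{1-\nu_j}\Big)^{1+\deg P_j}.$$

They sum to one, and convolution with them annihilates the sum in (11). They do not depend on $k$, so after padding with zeros they are feasible for (12) for all large $k$. Apply Lemma 4 with $\epsilon=O(t^{k-m_k})$. ∎

### 3.3 An explicit rate for analytic data

Let $r\ge1$ be an integer such that each piece of $T$ has at most $r$ distinct eigenvalues in $(0,1)$. One may always take $r=n$.

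If $p$ is polyhedral, one may take $r=\max\{1,\operatorname{rank}A\}$. Indeed, $q$ is then the sum of $\frac12\langle\cdot,H\cdot\rangle$, where $H=A^*\nabla^2h(Ax^*)A$, and the indicator of a polyhedral cone. The pieces have the form $(I+\sigma\Pi H\Pi)^{-1}\Pi$, where $\Pi$ projects onto the span of a face of that cone.

Call a sequence *very flat* if it is $O(\exp(-c_0k^{1+1/r}))$ for some $c_0>0$.

**Lemma 5.** *For each $T\in\mathcal S$ there is $t_0\in(0,1)$ with the following property. Suppose that $\Delta^k=O(t_0^k)$ and that, for some $\beta\in(0,1)$ and $\tau_k\ge0$,*

$$\|\Delta^{k+1}-T\Delta^k\|\le C\beta^k\|\Delta^k\|+\tau_k.$$

*If $\tau$ is flat, so is $\Delta$. If $\tau$ is very flat, so is $\Delta$.*

*Proof.* Suppose that $v=Tu$ and $Tv=0$. Monotonicity at the points $sv$ and $u$ gives $s\|v\|^2\le\langle v,u\rangle$ for all $s>0$, so $v=0$. The range of $T$ is a finite union of polyhedral cones and is therefore closed. By compactness there is $t_0\in(0,\frac12)$ with

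$$\|T(Tu)\|\ge2t_0\|Tu\|\qquad\text{for all }u.\tag{13}$$

Let $\omega_k$ be the right side of the assumed inequality. For any sequence $a$ put $a_k^*=\sup_{j\ge0}t_0^{-j}\|a_{k+j}\|$. By (13),

$$2t_0\|T\Delta^k\|\le\|T\Delta^{k+1}\|+C\omega_k.$$

Iterating backward from infinity gives $\|T\Delta^k\|\le C\omega_k^*$, and hence $\|\Delta^{k+1}\|\le C\omega_k^*$. Therefore

$$\Delta^*_{k+1}\le C\beta^k\Delta_k^*+C\tau_k^*.$$

In the flat case let $b_k=t^k$ with any $t\in(0,t_0)$. In the very flat case let $b_k=\exp(-c_0k^{1+1/r})$ with $c_0$ small. In both cases $\tau_k^*=O(b_{k+1})$ and $\beta^kb_k/b_{k+1}\to0$. Induction gives $\Delta_k^*=O(b_k)$. ∎

**Theorem 4.** *Suppose that $h$ is analytic, that $p$ is analytically reducible at $(x^*,z^*)$, and that $\varepsilon_k$ is very flat. Then there is $c_0>0$ such that, for all large $k$,*

$$\|\widehat X^k-X^*\|\le\exp(-c_0\,k\,m_k^{1/r}).$$

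*In particular, the error is very flat when $m_k=\lfloor k/4\rfloor$.*

*Proof.* We approximate $w$ by an orbit of a single analytic map, and then construct approximate recurrences along that orbit.

**Step 1: choosing a piece.** Since $\theta=0$, the proof of Theorem 2 gives $w\in\mathcal E(t)$ for all $t>0$. So for each form $\ell_i$ defining $T$, either $\ell_i(w^k)$ is flat, or it eventually has one sign and modulus at least $t_i^k$ for some $t_i>0$.

Let $\Pi$ be the orthogonal projector onto the common kernel of the forms of the first kind. Then $(I-\Pi)w$ is flat, and $\Pi w^k$ has an eventually constant sign vector. Let $B$ and $\tilde T$ be given by Lemma 1 for this sign vector.

If $\bar w$ is any sequence with $w-\bar w$ flat, Lemma 1 applies with $u=\Pi\bar w^k$ and $d=w^k-\Pi\bar w^k$. It gives

$$Tw^k=B\bar w^k+\tilde T(w^k-\bar w^k)+O(\|(I-\Pi)\bar w^k\|).\tag{14}$$

Taking $\bar w=w$ shows that $Tw^k-Bw^k$ is flat.

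By the implicit function theorem, the equation $u^+=Bu+R(u,Bu,u^+,Bu^+)$ defines an analytic map $u^+=F(u)$ near zero, with $F(0)=0$ and $F'(0)=B$. By (9), $w^{k+1}-F(w^k)$ is flat.

**Step 2: an exact orbit of $F$ near $w$.** The sequence $\bar w=w-\Delta$ is an orbit of $F$ precisely when

$$\Delta^{k+1}=B\Delta^k+N_k(\Delta^k),\qquad N_k(d):=w^{k+1}-F(w^k-d)-Bd.$$

Take $t_0$ from Lemma 5 for the map $B$, and fix $t\in(0,t_0)$ with $t\|B^\dagger\|<1$. The sequence $N_k(0)$ is flat. On $\|d\|\le t^k$, the Lipschitz constant of $N_k$ is $O(\beta^k)$ for some $\beta<1$.

Consider the map that sends $\Delta$ to the sequence

$$(I-B^\dagger B)N_{k-1}(\Delta^{k-1})-\sum_{j\ge0}(B^\dagger)^{j+1}N_{k+j}(\Delta^{k+j}),\qquad k\ge k_0,$$

with the first term omitted at $k=k_0$. For large $k_0$, it is a contraction of the unit ball of the norm $\sup_{k\ge k_0}t^{-k}\|\Delta^k\|$ into itself. Its fixed point solves the required recursion and is flat by Lemma 5. We fix this $\Delta$ and the orbit $\bar w$.

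**Step 3: approximate recurrences.** Since $T$ is nonexpansive, the spectrum of $B$ lies in $[0,1]$. Choose $\kappa\in(0,1)$ above $\rho(\bar w)$ and above every eigenvalue other than $1$. Let $L$ be the complexification of $\operatorname{Ran}(I-B)$, with orthogonal projector $\Pi_L$.

We remove the eigenvalue $1$ by Irwin's construction of the stable manifold [11]. On complex sequences with norm $\sup_{j\ge0}\kappa^{-j}\|u^j\|$, the map

$$u\longmapsto\big(\Pi_Lu^0,\ \{u^{j+1}-F(u^j)\}_j\big)$$

is holomorphic near zero. Its derivative at zero is invertible: solve forward on $L$ and backward on $\ker(I-B)$. By the inverse function theorem, the orbits of small norm are parametrized holomorphically by $\zeta=\Pi_Lu^0$.

The tails of $\bar w$ are such orbits. So for large $k$,

$$\bar w^k=U(\zeta^k),\qquad\zeta^{k+1}=F_L(\zeta^k),\qquad\zeta^k:=\Pi_L\bar w^k,$$

where $U$ and $F_L$ are holomorphic, vanish at zero, and $F_L'(0)=B|_L$. Every sufficiently small ball $\|\zeta\|<\delta$ is mapped into itself by $F_L$.

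Let $\lambda$ list the distinct eigenvalues of $B$ in $(0,1)$. For an integer $D\ge1$ define, in multi-index notation,

$$\chi_D(s)=s^D\prod_{1\le|\alpha|\le D}\frac{s-\lambda^\alpha}{1-\lambda^\alpha}.$$

Then $\chi_D(1)=1$, and its degree $N$ is at most $2(D+1)^r$. The absolute values of its coefficients sum to at most

$$M_0=\prod_{\alpha\ne0}\frac{1+\lambda^\alpha}{1-\lambda^\alpha}<\infty.$$

Let $\phi$ be a bounded holomorphic map on the ball with $\phi(0)=0$, and put $K\phi=\phi\circ F_L$. In an eigenbasis of $B|_L$, the operator $K$ multiplies a monomial of degree $j$ by $0$ or by some $\lambda^\alpha$ with $|\alpha|=j$, up to terms of higher degree. So $K\prod_{|\alpha|=j}(K-\lambda^\alpha)$ raises the order of vanishing from $j$ to $j+1$.

Hence $\chi_D(K)\phi$ vanishes to order $D+1$. It is also bounded by $M_0\sup\|\phi\|$. Write $\phi^k=\phi(\zeta^k)$ and let $S$ be the forward shift. Since $\|\zeta^k\|\le\delta\kappa^k$ for large $k$, the Schwarz lemma gives

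$$\|(\chi_D(S)\phi)^k\|\le M\kappa^{Dk}\qquad(k\ge k_0),\tag{15}$$

where $M=M_0\sup\|\phi\|$ and $k_0$ do not depend on $D$.

**Step 4: if $\{\phi^k\}$ is flat, it is very flat.** Choose $t\in[\kappa^D,2\kappa^D]$ at distance at least $\kappa^D/(3N)$ from every root of $\chi_D$. Put $\|a\|_t=\sup_{k\ge k_0}t^{k_0-k}\|a^k\|$. For a flat sequence $a$ and a root $\nu$,

$$\|a\|_t\le\|a^{k_0}\|+\frac{\|(S-\nu)a\|_t}{|t-\nu|}.$$

For $\nu<t$ this follows by summing forward. For $\nu>t$ it follows from $\|Sa\|_t\le t\|a\|_t<\infty$.

Apply this inequality to the $N$ monic linear factors of $\chi_D$ in turn. Each intermediate sequence is flat and bounded by $M$. By (15), the last one has $\|\cdot\|_t$-norm at most $M$. Thus

$$\|\phi^k\|\le2M(3N\kappa^{-D})^N(2\kappa^D)^{k-k_0}.$$

For a given large $k$, take the largest $D$ with $2(D+1)^r\le k/4$. The right side is then at most $2M(2k)^k\kappa^{Dk/2}$. Since $D$ has order $k^{1/r}$, this is very flat.

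**Step 5: conclusion.** Step 4 with $\phi=(I-\Pi)U$ shows that $(I-\Pi)\bar w$ is very flat. Subtract the equation defining $\bar w^{k+1}=F(\bar w^k)$ from (9), and use (14) and $R'(0)=0$. We obtain

$$\|\Delta^{k+1}-\tilde T\Delta^k\|\le C\beta^k(\|\Delta^k\|+\|\Delta^{k+1}\|)+\tau_k$$

with $\beta<1$ and $\tau$ very flat. This implies $\|\Delta^{k+1}\|\le C(\|\Delta^k\|+\tau_k)$, so Lemma 5 applies and $\Delta$ is very flat.

By (10) and (14), $X^k-X^*$ differs by a very flat sequence from $\phi(\zeta^k)$, where now $\phi=\Xi(U,BU)$. Take the largest $D$ with $2(D+1)^r\le m_k$. The coefficients of $\chi_D$, in reverse order, are feasible for (12) once $k\ge M_0$. All indices occurring in Lemma 4 are at least $k/2$. By (15), that lemma applies with

$$\epsilon=C\kappa^{Dk/2}+C\exp(-c_1k^{1+1/r})$$

for some $c_1>0$. Since $D$ has order $m_k^{1/r}$, the theorem follows. ∎

**Remark 1.** If $h$ is quadratic, $p$ is PLQ and $\varepsilon_k=0$, then $\widehat X^k=X^*$ for all large $k$. In this case $R=0$ and $\Xi$ is linear. The proof of Theorem 1 with $t=0$ ends with a flat remainder. Its forcing is a flat exponential polynomial, hence zero, so the remainder eventually vanishes by (13). Lemma 4 then applies with $\epsilon=0$.

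### 3.4 The cost of solving the subproblems

It remains to check that the small tolerances do not cancel the gain. The subproblems are solved by Algorithm SSN of [13], started at $y^k$. Its parameters include $\mu\in(0,\frac12)$, $\bar\eta\in(0,1)$ and $\tau\in(0,1]$.

At a point $y$, it forms $V=\nabla^2h^*(y)+\sigma AUA^*$, with $U$ in the Clarke Jacobian of $\operatorname{Prox}_{\sigma p}$ at $u_k(y)$. It finds $d$ with

$$\|Vd+\nabla\psi_k(y)\|\le\min\{\bar\eta,\|\nabla\psi_k(y)\|^{1+\tau}\}.$$

It then backtracks geometrically from the unit step until the Armijo condition with constant $\mu$ holds.

The local convergence theorem for SSN in [13] concerns one subproblem at a time. At a degenerate solution, its region of fast convergence may shrink as $k$ grows, so we need a uniform estimate. The unit step argument below is a quantitative form of that in [9].

**Theorem 5.** *Let $0<\varepsilon_k<1$. For all large $k$, Algorithm SSN satisfies (6) within*

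$$C\log\big(2+k^{-1}\log(1/\varepsilon_k)\big)$$

*steps, and its matrices $V$ have uniformly bounded condition numbers.*

*Proof.* Near $u^*=x^*+\sigma z^*$, the map $P=\operatorname{Prox}_{\sigma p}$ is a continuous selection of finitely many smooth maps $P_i$. To see this, let $q_p,\Phi_p$ be the reduction of $p$. A nearby point of $\operatorname{gph}\partial p$ has the form

$$(x,z)=(x^*,z^*)+\Phi_p^{-1}(Bw,(w-Bw)/\sigma)$$

for a piece $B$ of $\operatorname{Prox}_{\sigma q_p}$. For each $B$, the map $w\mapsto x+\sigma z=u^*+w+O(\|w\|^2)$ is a local diffeomorphism, so $x$ is a smooth function of $x+\sigma z$.

Call $P_i$ *active* at $u$ if $P_i(u)=P(u)$. The Clarke Jacobian of $P$ at $u$ lies in the convex hull of the Jacobians of the active maps [20, Proposition 4.3.1].

Fix a large $k$. Write $\psi=\psi_k$, let $\bar y$ be its minimizer, and let $e_j$ be the distance from the $j$th inner iterate to $\bar y$. All constants below are independent of $j$ and $k$.

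By Proposition 2, $\nabla\psi_k(y^k)$ decays geometrically in $k$. Strong convexity and descent then give $e_j\le\beta^k$ for all $j$, with a fixed $\beta<1$. So all iterates and trial points lie in a small ball around $y^*$. There $h^*$ is smooth, $\nabla\psi$ is $L$-Lipschitz, and $\alpha_hI\preceq V\preceq LI$ for a constant $L$. This proves the claim about condition numbers.

The directions satisfy $\langle\nabla\psi,d\rangle\le-\|\nabla\psi\|^2/(2L)$ and $\|d\|\le2\|\nabla\psi\|/\alpha_h$. The Armijo steps are therefore bounded away from zero, and $\psi-\min\psi$ decreases by a fixed factor at each step. Hence, for a fixed $\kappa<1$,

$$e_{j+l}\le C\kappa^le_j\qquad(j,l\ge0).\tag{16}$$

Put $\bar u=u_k(\bar y)$ and $\delta_i=\|P_i(\bar u)-P(\bar u)\|$. If $\|y-\bar y\|\le e_j$ and $P_i$ is active at $u_k(y)$, Lipschitz continuity gives $\delta_i\le Me_j$ for a constant $M$. Let

$$D_j=\max\{\delta_i\mid\delta_i\le Me_j\}.$$

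For all such $y$, and all $V$ formed from convex combinations of active Jacobians there, Taylor's formula gives

$$\|\nabla\psi(y)-V(y-\bar y)\|\le C(e_j^2+D_j).\tag{17}$$

We claim that

$$e_{j+1}\le C(e_j^{1+\tau}+D_j).\tag{18}$$

Let $y$ be the $j$th iterate and $d$ its direction. By (17), $\|y+d-\bar y\|\le C(e_j^{1+\tau}+D_j)$. So (18) holds whenever the unit step is accepted.

Put $g(s)=\langle\nabla\psi(\bar y+s(y-\bar y)),y-\bar y\rangle$ for $s\in[0,1]$. Wherever this Lipschitz function is differentiable, its derivative comes from an active map. So (17) bounds $|g(s)-sg'(s)|$ by $Ce_j(e_j^2+D_j)$. Integrating by parts, we get

$$\big|2(\psi(y)-\psi(\bar y))-g(1)\big|\le Ce_j(e_j^2+D_j).$$

Since $g(1)\ge\alpha_he_j^2$ and $\psi(y+d)-\psi(\bar y)\le\frac L2\|y+d-\bar y\|^2$, it follows that

$$\psi(y+d)-\psi(y)-\mu\langle\nabla\psi(y),d\rangle\le-(\tfrac12-\mu)\alpha_he_j^2+Ce_j(e_j^{1+\tau}+D_j).$$

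Thus there is $c_0>0$ such that the unit step is accepted whenever $D_j\le c_0e_j$. If $D_j>c_0e_j$, then (18) follows from (16). This proves the claim.

Call step $j$ *exceptional* if $D_j>e_j^{1+\tau}$. At such a step, some index $i$ has $0<\delta_i\le Me_j$ and $e_{j+1}\le C\delta_i$. By (16), after a bounded number of further steps we have $Me_l<\delta_i$ for all later $l$. So each index $i$ accounts for boundedly many exceptional steps, and their total number is bounded.

Every other step satisfies $e_{j+1}\le e_j^{1+\tau/2}$. A run of $l$ consecutive such steps brings the distance down to at most $\beta^{k(1+\tau/2)^l}$. The method stops once $Le_j\le\varepsilon_k$. So each of the boundedly many runs has length at most $C\log(2+k^{-1}\log(1/\varepsilon_k))$. ∎

**Corollary 1.** *For analytic data as in Theorem 4, take any fixed $\sigma>0$, $\varepsilon_k=e^{-(k+1)^2}$ and $m_k=\lfloor k/4\rfloor$. As $\epsilon\downarrow0$, the output satisfies $\|\widehat X^k-X^*\|\le\epsilon$ after a total of*

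$$O\Big(\big(\log\tfrac1\epsilon\big)^{r/(r+1)}\log\log\tfrac1\epsilon\Big)$$

*semismooth Newton steps.*

*Proof.* By Theorem 4, $k=O((\log\frac1\epsilon)^{r/(r+1)})$ outer iterations suffice. By Theorem 5, they use $O(k\log k)$ Newton steps. ∎

## 4. A degenerate Lasso example

Take $f(x)=\frac12(x-1)^2+|x|$ on $\mathbb R$. The solution is $x^*=0$, strict complementarity fails, and $a_f=1$. Near zero, (8) reads

$$x^{k+1}=\frac{\max\{x^k+\eta^k,0\}}{1+\sigma},$$

and (6) permits any errors with $|\eta^k|\le\sigma\varepsilon_k$.

With exact solves and $x^0>0$, we get $x^k=(1+\sigma)^{-k}x^0$. So the bound $a_f/(a_f+\sigma)$ in Theorem 2 is attained, whereas (1) gives $(1+\sigma^2)^{-1/2}$. This also shows that Theorem 3 cannot hold with $X^k$ in place of $\widehat X^k$.

Now let $\varepsilon_k$ be positive and decreasing, and take $x^0=0$ and $\eta^{2j}=-\eta^{2j+1}=\sigma\varepsilon_{2j+1}$. The support of $x^k$ then changes at every iteration, however fast the tolerances decrease. Thus Theorems 2–4 cover runs whose active set never settles.

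## 5. Conclusion

For the standard sparse regression models, the iterates of SSNAL at any fixed penalty determine the primal and dual solutions to R-superlinear accuracy, even at degenerate and nonisolated solutions. For analytic data the rate remains superlinear when measured in Newton steps.

The results are asymptotic and assume exact arithmetic. Their constants depend on the problem and on the run, and the gain $1/r$ in the exponent is small when $r$ is large. We have not tested the output rule numerically. The proof relies on a piecewise linear local model, so it leaves open the case of spectral regularizers at degenerate solutions.

## References

1. M. Barré, A. Taylor and A. d'Aspremont, Convergence of a constrained vector extrapolation scheme, *SIAM J. Math. Data Sci.* 4 (2022).
2. J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, 2000.
3. V. Charisopoulos and D. Davis, A superlinearly convergent subgradient method for sharp semismooth problems, arXiv:2201.04611.
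4. L. Chen, J. Zhu and X. Zhao, A unified convergence analysis of a second-order method of multipliers for nonlinear conic programming, arXiv:2109.14786.
5. Y. Cui, D. Sun and K.-C. Toh, On the R-superlinear convergence of the KKT residuals generated by the augmented Lagrangian method for convex composite conic programming, *Math. Program.* 178 (2019).
6. H. Dan, N. Yamashita and M. Fukushima, A superlinearly convergent algorithm for the monotone nonlinear complementarity problem without uniqueness and nondegeneracy conditions, *Math. Oper. Res.* 27 (2002).
7. K. Deng, A semismooth Newton method for the proximal point equation in composite convex optimization, arXiv:2612.44569.
8. M. Díaz, P. Izquierdo Lehmann, H. Lu and J. Yang, Active set identification and rapid convergence for degenerate primal-dual problems, arXiv:2602.10436.
9. F. Facchinei, Minimization of SC¹ functions and the Maratos effect, *Oper. Res. Lett.* 17 (1995).
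10. C. Foias and J.-C. Saut, Linearization and normal form of the Navier–Stokes equations with potential forces, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 4 (1987).
11. M. C. Irwin, On the stable manifold theorem, *Bull. London Math. Soc.* 2 (1970).
12. C.-P. Lee and S. J. Wright, Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions, arXiv:2602.10470.
13. X. Li, D. Sun and K.-C. Toh, A highly efficient semismooth Newton augmented Lagrangian method for solving Lasso problems, *SIAM J. Optim.* 28 (2018); arXiv:1607.05428.
14. Z.-Q. Luo and P. Tseng, Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem, *SIAM J. Optim.* 2 (1992).
15. F. J. Luque, Asymptotic convergence analysis of the proximal point algorithm, *SIAM J. Control Optim.* 22 (1984).
16. M. Massias, S. Vaiter, A. Gramfort and J. Salmon, Dual extrapolation for sparse generalized linear models, *J. Mach. Learn. Res.* 21 (2020).
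17. R. T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.* 14 (1976).
18. R. T. Rockafellar, Augmented Lagrangians and applications of the proximal point algorithm in convex programming, *Math. Oper. Res.* 1 (1976).
19. R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.
20. S. Scholtes, *Introduction to Piecewise Differentiable Equations*, Springer, 2012.
21. D. Scieur, A. d'Aspremont and F. Bach, Regularized nonlinear acceleration, *Math. Program.* 179 (2020).
22. J. Shen, L. Han and J.-S. Pang, Switching and stability properties of conewise linear systems, *ESAIM Control Optim. Calc. Var.* 16 (2010).
23. A. Sidi, *Vector Extrapolation Methods with Applications*, SIAM, 2017.
24. R. Tomioka, T. Suzuki and M. Sugiyama, Super-linear convergence of dual augmented Lagrangian algorithm for sparsity regularized estimation, *J. Mach. Learn. Res.* 12 (2011).
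25. Z. Zhou and A. M.-C. So, A unified approach to error bounds for structured convex optimization problems, *Math. Program.* 165 (2017).
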